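\documentclass{article}
\usepackage{fullpage}
\usepackage[authoryear,round]{natbib}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\cL}{\mathcal{L}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\EI}{\mathbf{EI}}
\newcommand{\MIU}{\mathbf{MIU}}
\newcommand{\Reg}{\mathbf{Regret}}

\title{Following One Device: A Short Proof of the Regret Bound for
Multi-device, Multi-tenant GP-EI}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An AutoML service has to share $M$ devices among $N$ users, each of whom is
waiting for a good model. Yu, Karla\v{s}, Zhong, Zhang and Liu showed that
scheduling by expected improvement per unit time has regret
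$O\big((\MIU(T,K)+M)\frac{N^2}{M}\bar c\big)$. Here $\MIU(T,K)$ is the maximum
incremental uncertainty of the kernel matrix $K$, and $\bar c$ is the mean
running time of the users' optimal models. We give a short, self-contained
proof of this theorem. It follows a single device and telescopes a single
potential, the total gap of all users. It uses neither the closed form of
expected improvement nor the case analysis built on that form. The same
argument bounds the regret of each user separately, with an explicit constant.
\end{abstract}

\section{Introduction}

A provider of automatic model selection faces a scheduling decision every time
a device finishes a training job. Many users are waiting, their candidate
models take different amounts of time, and the result of one job carries
information about the others. \citet{yu} proposed a greedy rule for this
decision, called MM-GP-EI: place a Gaussian process (GP) prior on the
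performances, and run the model with the largest expected improvement (EI) per
unit time. Their main theorem bounds the regret of this rule, summed over users
and integrated over time.

Their proof first evaluates EI in terms of the function
$\tau(u)=u\Phi(u)+\phi(u)$, where $\Phi$ and $\phi$ are the standard normal
distribution function and density. It then compares EI with the true
improvement through a case analysis on $\tau$. Finally it integrates auxiliary
step functions and telescopes along a separate subsequence of jobs for each
pair of a user and a device. \emph{How much of this does the theorem need?}

We show that three observations are enough.
\begin{itemize}
\item A posterior sample reaches the true value with probability bounded away
from zero. So the EI of a user's optimal model is at least a constant times
that user's current gap.
\item The EI of a job is at most the drop in the total gap while the job runs,
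plus a multiple of its posterior standard deviation.
\item On some device these standard deviations add up to at most
$1+\MIU(T,K)/M$.
\end{itemize}
The greedy rule links the first observation to the second, and summing over the
jobs of the device in the third gives the theorem. The statement is in
Section~\ref{sec:main} and the proof, about a page long, is in
Section~\ref{app:proof} of the Supplemental Materials.

\section{Related Work}

\paragraph{Multi-tenant AutoML}
\citet{li} studied multi-tenant model selection with the resources treated as
one device. The model, algorithm and theorem considered here are due to
\citet{yu}, whose proof is the only earlier one we know. We keep four of its
ideas: comparing the selected model with a user's optimal model, paying
separately for the time when that optimal model is running, telescoping
realized improvements, and reading a ratio of determinants as a conditional
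variance. Their Lemmas~1, 3 and~4 (arXiv numbering), which make up most of
their proof, are replaced by Lemma~\ref{lem:ei} below and one summation.

\paragraph{Expected improvement methods}
EI per unit time was used by \citet{snoek}. The comparison between EI and the
true improvement in \citet{yu}, with constant $\tau(R)/\tau(-R)$, comes from
\citet[Lemma~8]{bull}. It remains in use in recent analyses such as
\citet{ego}. Our upper bound on EI is a form of Bull's upper bound, read
directly from the definition. We avoid his lower bound altogether.

\paragraph{Thompson sampling}
Our lower bound on EI is Markov's inequality combined with the fact that a
posterior sample is optimistic with constant probability. We borrow this fact
from the analysis of Thompson sampling \citep{agrawal,chowdhury}.
\citet{ts} use it in the noise-free setting.

\paragraph{Parallel bandit algorithms}
Regret bounds for GP bandits with one user and several workers appear in
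\citet{desautels}, \citet{kandasamy} and \citet{takeno}. They concern other
algorithms and other notions of regret. Splitting a process with delayed
feedback into subsequences without delay is an old idea \citep{weinberger}, and
the jobs of one device form such a subsequence.

\section{Mathematical Problem Statement}

This section and the next recall the setting of \citet{yu}.

\subsection{Users, models and devices}

There are $N$ users and $M$ devices. User $i$ has a finite nonempty set $\cL_i$
of models. These sets may overlap, and $\cL$ denotes their union. A model $x$
occupies one device for a known time $c(x)>0$, after which its performance
$z(x)$ is revealed exactly. We write $\cL(t)$ for the set of models revealed at
or before time $t$.

\subsection{Regret}

Fix a maximizer $x_i^*$ of $z$ on $\cL_i$. The \emph{incumbent value} and the
\emph{gap} of user $i$, and the \emph{total gap}, are
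\[
b_i(t)=\max_{x\in\cL(t)\cap\cL_i}z(x),\qquad
r_i(t)=z(x_i^*)-b_i(t),\qquad
D(t)=\sum_{i=1}^N r_i(t).
\]
Each user begins with one revealed model, so these are defined for all
$t\ge0$. Every $r_i$ is nonnegative and nonincreasing. The regret is
\[
\Reg_T=\sum_{i=1}^N\int_0^T r_i(t)\,\mathrm{d}t .
\]

\section{Algorithm}

\subsection{Expected Improvement Function}

The algorithm uses a GP prior with mean $\mu$ and positive semi-definite kernel
matrix $K=[k(x,x')]_{x,x'\in\cL}$. Let $\mu_t(x)$ and $\sigma_t(x)$ be the
posterior mean and standard deviation given the values on $\cL(t)$; the
formulas are in Section~\ref{app:gp}. With $G$ a standard normal variable and
$u^+=\max\{u,0\}$, the expected improvement of $x$ is
\begin{equation}\label{eq:ei}
\EI_t(x)=\sum_{i:\,x\in\cL_i}
\E\Big[\big(\mu_t(x)+\sigma_t(x)G-b_i(t)\big)^+\Big].
\end{equation}
The expectation is over $G$ only. The function $z$ is fixed throughout.

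\subsection{Selection Rule}

Call a model a \emph{candidate} if it is neither revealed nor running.

\begin{algorithm}[H]
\caption{MM-GP-EI \citep{yu}}\label{alg}
\begin{algorithmic}[1]
\STATE For each user $i$, put a maximizer of $\mu$ on $\cL_i$ into $\cL(0)$.
These are the \emph{initial} models.
\STATE Whenever a device is free at a time $t<T$ and a candidate remains, start
on that device a candidate $x$ that maximizes $\EI_t(x)/c(x)$.
\end{algorithmic}
\end{algorithm}

Ties are broken arbitrarily, and devices that are free at the same time choose
in turn. Running models are excluded, as \citet[Sections~3.1 and~4]{yu}
prescribe in their text. For the analysis we let the jobs in progress at time
$T$ finish. This changes neither $\cL(T)$ nor $\Reg_T$.

\section{Main Result}\label{sec:main}

We first recall the quantity in which the bound is expressed.

\subsection{Maximum Incremental Uncertainty}

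Let $K_S$ be the principal submatrix of $K$ indexed by $S\subseteq\cL$, with
$\det K_\varnothing=1$. Following \citet{yu}, put
\[
\MIU_s(K)=\max_{|S|=s-1,\ x\notin S}
\sqrt{\frac{\det K_{S\cup\{x\}}}{\det K_S}},
\qquad
\MIU(T,K)=\sum_{s=2}^{|\cL(T)|}\MIU_s(K),
\]
where a ratio with zero denominator counts as $0$. When the denominator is
nonzero, the ratio is the variance left in $x$ once $S$ has been revealed.

\subsection{Main Theorem}

The assumption is the one made by \citet{yu}.

\begin{assumption}\label{ass}
There is a constant $R\ge0$ such that, for all $x\in\cL$ and $t\ge0$,
\[
|z(x)-\mu_t(x)|\le R\,\sigma_t(x)\qquad\text{and}\qquad k(x,x)\le1 .
\]
\end{assumption}

\begin{theorem}[{\citealp[Theorem~2]{yu}}, with an explicit constant]
\label{thm}
Let $\Delta=\max_i r_i(0)$ and $\bar c=\frac1N\sum_{i=1}^N c(x_i^*)$. Under
Assumption~\ref{ass}, Algorithm~\ref{alg} satisfies
\[
\Reg_T\le C\,\big(\MIU(T,K)+M\big)\frac{N^2}{M}\,\bar c,
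\qquad C=\frac{2\Delta+R+1}{\Phi(-R)} .
\]
More precisely, each user $i$ contributes at most
$C\,(\MIU(T,K)+M)\frac NM\,c(x_i^*)$.
\end{theorem}

The proof is in Section~\ref{app:proof}. We add three comments.
\begin{itemize}
\item (\textbf{the constant}) The constant in \citet{yu} depends on $R$ and on
a bound $C_R$ for $|z|$. Since $\Delta\le2C_R$, ours depends on nothing more.
For large $R$, our factor $1/\Phi(-R)$ has order $Re^{R^2/2}$, while their
factor $\tau(R)/\tau(-R)$ has order $R^3e^{R^2/2}$.
\item (\textbf{the initial gap}) If the prior also satisfies $|z-\mu|\le R$,
then $\Delta\le2R$ and $C$ is bounded in terms of $R$ alone. Indeed, the
initial model $x$ of user $i$ has
$z(x_i^*)\le\mu(x_i^*)+R\le\mu(x)+R\le z(x)+2R$.
\item (\textbf{other distributions}) The proof uses the law of $G$ only through
$\E|G|\le1$ and $\Pr(G\ge R)>0$. It applies to any $G$ in \eqref{eq:ei} with
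these two properties, with $\Pr(G\ge R)$ in place of $\Phi(-R)$.
\end{itemize}

\paragraph{Discussion: What if the Observed Kernel Matrix is Singular?}
The posterior formulas of \citet{yu} invert $K_{\cL(t)}$. Their theorem, like
Theorem~\ref{thm}, therefore concerns runs in which this inverse exists at each
decision. This includes every run when $K$ is positive definite, but $K$ itself
may be singular. One could extend the algorithm to all runs with a
pseudo-inverse. Section~\ref{app:sing} shows that the bound as written is false
for that extension, and that our proof gives two corrected forms of it.

\section{Conclusion}

We proved the regret bound for MM-GP-EI directly from the definition of
expected improvement. Until a user's optimal model is started, every device
runs jobs whose EI per unit time controls that user's gap. The analysis may
therefore follow whichever device meets the least uncertainty, and this choice
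is the source of the factor $1/M$.

\newpage
\begin{center}{\bf\Large Supplemental Materials}\end{center}
\appendix

\section{Gaussian Process Posterior}\label{app:gp}

Let $K_S$ be invertible and put $v=(k(y,x))_{y\in S}$. Given the values on $S$,
the posterior mean and variance at $x$ are
\[
\mu(x\mid S)=\mu(x)+v^\top K_S^{-1}\big(z(y)-\mu(y)\big)_{y\in S},
\qquad
\sigma(x\mid S)^2=k(x,x)-v^\top K_S^{-1}v .
\]
Taking $S=\cL(t)$ gives $\mu_t$ and $\sigma_t$. For $x\notin S$, block
elimination and completing the square give, respectively, the standard
identities
\begin{equation}\label{eq:var}
\sigma(x\mid S)^2=\frac{\det K_{S\cup\{x\}}}{\det K_S}
=\min_{a\in\mathbb{R}^S}\big(k(x,x)-2a^\top v+a^\top K_Sa\big).
\end{equation}
Padding $a$ with zeros shows that $\sigma(x\mid S)$ cannot increase when $S$
grows. In particular $\sigma_t(x)\le1$ under Assumption~\ref{ass}.

\section{Proof of Theorem~\ref{thm}}\label{app:proof}

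Write $p=\Phi(-R)=\Pr(G\ge R)$ and $U=1+\MIU(T,K)/M$. Assumption~\ref{ass} is
in force throughout. The proof has three steps:
\begin{itemize}
\item Lemma~\ref{lem:ei} compares EI with the gaps.
\item Lemma~\ref{lem:device} picks the device to follow.
\item Summing over the jobs of that device gives the theorem.
\end{itemize}

\begin{lemma}\label{lem:ei}
If a model $y$ is started at time $t$, then
\begin{align}
\EI_t(x_i^*)&\ge p\,r_i(t)\quad\text{for every user }i,\label{eq:low}\\
\EI_t(y)&\le D(t)-D\big(t+c(y)\big)+N(R+1)\,\sigma_t(y).\label{eq:up}
\end{align}
\end{lemma}

\begin{proof}
On the event $G\ge R$ we have $\mu_t(x_i^*)+\sigma_t(x_i^*)G\ge z(x_i^*)$. So
the $i$th term of $\EI_t(x_i^*)$ is already at least $p\,r_i(t)$, which gives
\eqref{eq:low}.

Let $t'=t+c(y)$. If $y\in\cL_i$, then $z(y)\le b_i(t')$, and hence
\[
\mu_t(y)+\sigma_t(y)G-b_i(t)\le r_i(t)-r_i(t')+(R+|G|)\,\sigma_t(y).
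\]
The right side is nonnegative for every user. So it also bounds the positive
part of the left side, and we may sum it over all $N$ users. Taking
expectations and using $\E|G|\le1$ gives \eqref{eq:up}.
\end{proof}

\begin{lemma}\label{lem:device}
There is a device whose jobs $y_1,\dots,y_n$, started at times
$t_1<\dots<t_n$, satisfy $\sum_{j=1}^n\sigma_{t_j}(y_j)\le U$.
\end{lemma}

\begin{proof}
List $\cL(T)$ in the order in which it was revealed, breaking ties arbitrarily.
The first job of each device has standard deviation at most $1$. Any other job
$y$ starts at the time $t<T$ when its predecessor on the same device is
revealed. Let $s$ be the position of that predecessor in the list. Then
$2\le s\le|\cL(T)|$, because the list begins with an initial model. The first
$s-1$ entries form a set $S\subseteq\cL(t)$, so $K_S$ is positive definite, and
\eqref{eq:var} gives
\[
\sigma_t(y)\le\sigma(y\mid S)\le\MIU_s(K).
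\]
Different jobs have different predecessors. The standard deviations of all jobs
therefore add up to at most $M+\MIU(T,K)=MU$, and one of the $M$ devices has a
total of at most $U$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm}}]
Follow the device of Lemma~\ref{lem:device}. Its jobs run back to back from
time $0$, so $t_{j+1}=t_j+c(y_j)$; this also defines $t_{n+1}$. Fix a user $i$
and let $\theta$ be the time at which $x_i^*$ is started on any device. Set
$\theta=0$ if $x_i^*$ is an initial model, and $\theta=T$ if it is neither
initial nor ever started.

Before time $\theta$ the model $x_i^*$ is a candidate. So our device is busy
throughout $[0,\theta)$, and whenever $t_j<\theta$, the selection rule and
\eqref{eq:low} give
\[
\frac{\EI_{t_j}(y_j)}{c(y_j)}\ge\frac{\EI_{t_j}(x_i^*)}{c(x_i^*)}
\ge\frac{p\,r_i(t_j)}{c(x_i^*)} .
\]
Since $r_i$ is nonnegative and nonincreasing, it follows that
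\[
\int_0^\theta r_i(t)\,\mathrm{d}t
\le\sum_{j:\,t_j<\theta}c(y_j)\,r_i(t_j)
\le\frac{c(x_i^*)}{p}\sum_{j=1}^n\EI_{t_j}(y_j)
\le\frac{c(x_i^*)}{p}\big(N\Delta+N(R+1)U\big).
\]
The last step uses \eqref{eq:up} and Lemma~\ref{lem:device}: the differences
$D(t_j)-D(t_{j+1})$ telescope to at most $D(0)\le N\Delta$.

If $\theta<T$, the gap $r_i$ vanishes from time $\theta+c(x_i^*)$ on. So
$\int_\theta^T r_i(t)\,\mathrm{d}t\le\Delta\,c(x_i^*)$. Adding the two
integrals and using $N,\,U,\,1/p\ge1$, we obtain
\[
\int_0^T r_i(t)\,\mathrm{d}t\le\frac{2\Delta+R+1}{p}\,NU\,c(x_i^*).
\]
This is the bound for user $i$. Summing over $i$ gives
$\Reg_T\le CUN^2\bar c$, as claimed.
\end{proof}

\section{Singular Observed Kernel Matrices}\label{app:sing}

This section is not needed for Theorem~\ref{thm}. Extend Algorithm~\ref{alg} to
all runs by using the pseudo-inverse of $K_S$ in Section~\ref{app:gp}. Because
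$K$ is positive semi-definite, $v$ lies in the range of $K_S$. Hence
$\sigma(x\mid S)^2$ is still the minimum in \eqref{eq:var}, and it still cannot
increase when $S$ grows.

\begin{proposition}
For the extended algorithm under Assumption~\ref{ass}, the following hold.
\begin{enumerate}
\item[(a)] Theorem~\ref{thm} is true if $\MIU_s(K)$ is redefined as
$\max_{|S|=s-1,\,x\notin S}\sigma(x\mid S)$.
\item[(b)] With the original definition,
$\Reg_T\le C\,(\MIU(T,K)+1)N^2\bar c$.
\item[(c)] With the original definition, for every $M$ there is an instance
with $R=2$ and $0\le z\le1$ in which $\Reg_T=M$ and
$(\MIU(T,K)+M)\frac{N^2}{M}\bar c\le2$.
\end{enumerate}
\end{proposition}

\begin{proof}
(a) Invertibility was used only to obtain $\sigma(y\mid S)\le\MIU_s(K)$, which
now holds by definition.

(b) Take any device. Let $w_1,\dots,w_m$ be, in order, those of its jobs that
have positive standard deviation when started. That standard deviation is at
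most $\sigma(w_s\mid\{w_1,\dots,w_{s-1}\})$ for the job $w_s$. By induction and
\eqref{eq:var}, each $K_{\{w_1,\dots,w_s\}}$ is therefore invertible, and the
standard deviation of $w_s$ is at most $\MIU_s(K)$. Moreover $\MIU_1(K)\le1$,
and $m\le|\cL(T)|$ because $\cL(T)$ contains $w_1,\dots,w_{m-1}$ and an initial
model. So Lemma~\ref{lem:device} holds with $U=1+\MIU(T,K)$, and the rest of
the proof is unchanged.

(c) Take one user, unit costs and $T=M$. There is one model $x_0$ with prior
mean $0$, and there are groups $g=1,\dots,M$ of $M$ models each, with prior
mean $-g/M$. All prior variances are $1$. Models in the same group are
perfectly correlated, while $x_0$ and the groups are independent. Let $z=1$ on
group $M$ and $z=0$ elsewhere. A model in a revealed group has $\mu_t=z$, as
does $x_0$, and every other model keeps its prior. So Assumption~\ref{ass}
holds with $R=2$.

The initial model is $x_0$. At unit variance, EI is strictly increasing in the
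mean, so the $M$ devices all run group $g$ during $[g-1,g)$. The gap equals $1$
throughout $[0,M)$, and $\Reg_T=M$. On the other hand $K$ has rank $M+1$, so
$\MIU_s(K)=0$ for $s>M+1$. The remaining scores are at most $1$, and hence
$\MIU(T,K)\le M$.
\end{proof}

\end{document}
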